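\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\OIT}{\mathsf{1in3}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}

\begin{document}

\title[Horn versus one-in-three]{Horn versus one-in-three: constraint satisfaction for first-order expansions of abelian groups and modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Gamma$ be an expansion of an arbitrary abelian group, or of a module with finitely many named scalars, by finitely many relations that are first-order definable with parameters. We prove that the core of $\Gamma$ is given by Horn clauses of a restricted form, or else $\Gamma$ primitively positively constructs one-in-three satisfiability. The same holds if $\Gamma$ contains only the affine operations of the group or module. In the first case, the constraint satisfaction problem for $\Gamma$ is polynomial-time Turing equivalent to solving linear systems with one additional definable constraint. In the second case it is NP-hard.

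It follows that all these problems are in P or NP-complete over finitely generated abelian groups, abelian groups of bounded exponent, vector spaces over any field, tori, and the multiplicative groups $\Q^\times$ and $\mathbb C^\times$. For arbitrary abelian groups the reference to linear systems cannot be replaced by membership in P, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether variables can be given values so that a list of constraints holds, each constraint being taken from a fixed structure called the template. For finite templates, Feder and Vardi~\cite{FV} conjectured that every such problem is in P or NP-complete, and Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved it. Infinite templates can encode every computational problem~\cite{BG}, and even stable $\omega$-categorical templates can have undecidable CSPs~\cite{BBHS}. One therefore looks for natural families of infinite templates that can be classified.

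Linear equations lead to such a family: which logical combinations of equations can be added to them before the problem becomes hard? Bodirsky, Jonsson, and von Oertzen~\cite{BJO} answered this for $(\Q;+)$ and for its affine version $(\Q;x-y+z)$. A first-order expansion of either structure is quantifier-free Horn, or has the zero tuple in all its non-empty relations, or defines all first-order definable relations primitively positively. The CSP is in P in the first two cases and NP-hard in the third. They asked what happens over the integers, and Bodirsky, Martin, Mamino, and Mottet~\cite{BMMM} proved a dichotomy for the templates that are definable in $(\Z;+,1)$ and contain $+$. Bodirsky and Quinn-Gregson~\cite{BQG} classified the templates $(A;+,\neq)$ for $\omega$-categorical abelian groups $A$. Finite abelian groups with constants were already treated in~\cite{FV}. In another direction, which we do not pursue, Jonsson and Thapper~\cite{JT} allowed the order of $\Q$ in the definitions.

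This article treats all abelian groups and all modules with finitely many named scalars. The template only has to contain the affine operations, and its finitely many other relations may be defined with parameters. Our main result (Theorem~\ref{thm:main}) says that either all relations of the core of the template are \emph{isolated Horn}, or the template pp-constructs one-in-three satisfiability. Isolation is a condition on the premises of the Horn clauses: they must not cut out a proper subgroup of finite index from a primitive positive definable subgroup. It holds automatically over $\Q$. In the Horn case the CSP is polynomial-time Turing equivalent to a \emph{linear problem}, that is, to the satisfiability of systems of coset constraints together with a single definable constraint. In the other case the CSP is NP-hard (Corollary~\ref{cor:relative}).

We solve the linear problems in polynomial time for a large class of modules, and obtain a P versus NP-complete dichotomy for their first-order expansions (Corollary~\ref{cor:concrete}). This contains the complexity dichotomies for abelian groups from~\cite{FV,BJO,BMMM,BQG} just mentioned. Among the cases that we have not found in the literature are the first-order expansions of $(\Z;x-y+z)$, of the Gaussian integers as a module over themselves, of $\Q/\Z$, and of $\Q^\times$ and $\mathbb C^\times$.

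The general statement differs in two ways from the one for $\Q$, and both differences are necessary. First, a hard template need not define all first-order relations primitively positively; Section~\ref{sect:prelim} has an example over $\Z$. Second, if $\mathrm P\neq\mathrm{NP}$, then over some subgroups of $\Q$ solving linear equations is itself neither in P nor NP-hard (Proposition~\ref{prop:baire}).

The proofs in~\cite{BJO} use the many automorphisms of $\Q$, and those in~\cite{BMMM} use that the endomorphisms of $\Z$ are multiplications. Neither is available in general, and there need not be a dimension to do induction on. We ask instead whether, in the core, every non-empty set with a primitive positive definition with parameters fills a coset up to a negligible part. If so, a minimal cover of the negligible part yields the premises of a Horn definition. If not, we show that the identity map splits into only boundedly many essential summands, and a maximal splitting yields a one-in-three relation. That relation has parameters, and the usual way of removing them fails because orbits need not be definable. We remove them by finding a first-order certificate for the correctness of the construction.

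The article is structured as follows. Section~\ref{sect:prelim} introduces affine structures, thick sets, and cores, and Section~\ref{sect:tract} contains the algorithms. Horn definitions are constructed in Section~\ref{sect:horn}. Section~\ref{sect:hard} proves hardness and completes the classification. Section~\ref{sect:conc} discusses the limits of the result and some open questions.

\section{Preliminaries}\label{sect:prelim}

Structures have finite relational signatures, and an operation stands for its graph. We refer to~\cite{Hodges} for model theory. A \emph{pp-formula} (primitive positive formula) is an existentially quantified conjunction of atomic formulas, and $\CSP(\Gamma)$ is the problem of deciding whether a pp-sentence holds in $\Gamma$. Throughout, \emph{definable} means first-order definable \emph{with} parameters, whereas \emph{pp-definable} means \emph{without} parameters unless we say otherwise. A \emph{first-order expansion} adds finitely many definable relations.

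A \emph{pp-power} of a structure $\Gamma$ with domain $A$ is a structure on some $A^n$ whose relations, read as relations on $A$, are pp-definable in $\Gamma$. Following~\cite{BOP}, $\Gamma$ \emph{pp-constructs} $\Theta$ if $\Theta$ is homomorphically equivalent to a pp-power of $\Gamma$. Then $\CSP(\Theta)$ reduces to $\CSP(\Gamma)$ in polynomial time. The structure
\[ \OIT=(\{0,1\};\{(1,0,0),(0,1,0),(0,0,1)\}) \]
has an NP-complete CSP~\cite{Schaefer}.

\medskip\noindent{\bf Affine structures.}
Let $A$ be an abelian group and $f(x,y,z)=x-y+z$. A \emph{coset} is a non-empty set $C\subseteq A^k$ that is closed under $f$. Its \emph{direction} is the subgroup $\vec C=C-C$. An \emph{affine structure} is a structure on $A$ that contains $f$ and whose relations are all cosets. The main example is an \emph{affine module}: here $A$ is a module, and besides $f$ we have the operations $x+\lambda(y-x)$ for finitely many \emph{named} scalars $\lambda$. These operations are pp-definable from $+$ and $x\mapsto\lambda x$, which in turn are definable from them with the parameter $0$. So results about first-order expansions of affine modules also apply to first-order expansions of modules and of abelian groups.

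Let $\Gamma$ be a structure on $A$ that contains $f$. Every integer equation $\sum n_ix_i=0$ with $\sum n_i=0$ is pp-definable in $\Gamma$. A \emph{pp-coset} is a pp-definable coset. A subgroup $H\le A^k$ is a \emph{pp-subgroup} if the $2k$-ary relation $x-y\in H$ is pp-definable. The graph of addition and the directions of pp-cosets are pp-subgroups, and every relation that is pp-definable from pp-subgroups is again one. In particular, pp-subgroups are closed under intersections, projections, and sums. Their cosets are pp-definable with parameters.

\begin{lemma}\label{lem:qe}
In a first-order expansion of an affine structure $\Lambda$, every definable relation is a Boolean combination of cosets of pp-subgroups of $\Lambda$.
\end{lemma}
\begin{proof}
In an abelian group with predicates for subgroups of its powers, every formula is equivalent to a Boolean combination of pp-formulas. This is the Baur--Monk theorem for Fisher's abelian structures~\cite{Baur,Fisher}; see also~\cite[Appendix A.1]{Hodges} and~\cite{Prest}. Apply it to $(A;+)$ with predicates for the directions of the relations of $\Lambda$. This structure defines $\Lambda$ with parameters, and its pp-definable relations are pp-subgroups of $\Lambda$. Fixing some coordinates of a pp-subgroup gives the empty set or a coset of a pp-subgroup.
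\end{proof}

\noindent{\bf Thick sets.}
For subgroups $H,K$ we write $H\lesssim K$ if $H\cap K$ has finite index in $H$. This is a preorder, and $\sim$ denotes the associated equivalence. A coset $E$ is \emph{large in} a coset $C$ if $E\cap C\neq\emptyset$ and $\vec C\lesssim\vec E$, and \emph{small in} $C$ otherwise. \emph{Neumann's lemma}~\cite{Neumann} states that if finitely many cosets cover $C$, then those among them that are large in $C$ already cover $C$.

A set $X$ is \emph{thick in} a coset $C$ if for every finite $F\subseteq\vec C$ there is $x\in C$ with $x+F\subseteq X$. If in addition $X\subseteq C$, we call $X$ an \emph{almost coset}. Taking $|F|\le 2$ shows that then $C=X-X+X$, and we write $\overline X$ for this coset. The next two lemmas are versions of standard facts about generic subsets of stable groups (compare~\cite{HP}).

\begin{lemma}\label{lem:thick}
Let $X$ be thick in $C$, and let $E_1,\dots,E_m$ be cosets.
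\begin{enumerate}
\item[(a)] If all $E_i$ are small in $C$, then $X\setminus\bigcup_iE_i$ is thick in $C$.
\item[(b)] $X$ is thick in every coset $C'\subseteq C$ that is large in $C$.
\item[(c)] If the $E_i$ cover $X\cap C$, then those that are large in $C$ cover $C$.
\item[(d)] For every group homomorphism $\xi$, the set $\xi(X\cap C)$ is thick in $\xi(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that every $E_i$ meets $C$. Let $F\subseteq\vec C$ be finite. By Neumann's lemma we can successively choose $g_0,\dots,g_{m|F|}\in\vec C$ whose pairwise differences lie in no $\vec E_i$. Take $x\in C$ with $x+g_t+F\subseteq X$ for all $t$. For each $i$ and each $g\in F$, at most one $t$ satisfies $x+g_t+g\in E_i$. So some $x+g_t+F$ avoids all $E_i$.

(b) Let $F\subseteq\vec{C'}$ be finite and let $F'$ be a transversal of $\vec C/\vec{C'}$. Take $x\in C$ with $x+F'+F\subseteq X$. One element of $x+F'$ lies in $C'$.

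(c) Let $K$ be the intersection of $\vec C$ with the directions of the large $E_i$. If $c\in C$ lies in no large $E_i$, then $c+K$ meets no large $E_i$. By (a) and (b), $c+K$ contains a point of $X$ outside all small $E_i$, a contradiction.

Part (d) is immediate from the definition.
\end{proof}

\begin{lemma}\label{lem:bool}
Let $X\subseteq A^k$ be a Boolean combination of cosets $C_1,\dots,C_r$.
\begin{enumerate}
\item[(a)] If $X$ is thick in a coset $D$, then $D\setminus X$ is covered by the $C_i$ with $\vec D\not\lesssim\vec C_i$. In particular, $D\setminus X$ is not thick in $D$.
\item[(b)] $X$ is covered by finitely many cosets $E_j$ such that $X$ is thick in each $E_j$, and each $\vec E_j$ is $A^k$ or an intersection of some of the $\vec C_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $I=\{i\mid\vec D\lesssim\vec C_i\}$ and $K=\vec D\cap\bigcap_{i\in I}\vec C_i$. Suppose that $x\in D$ lies in no $C_i$ with $i\notin I$. By Lemma~\ref{lem:thick}(a,b), $x+K$ contains some $y\in X$ with the same property. Then $x$ and $y$ lie in exactly the same $C_i$, so $x\in X$. The last claim follows from Lemma~\ref{lem:thick}(c).

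(b) It suffices to treat $X=D\setminus\bigcup_{i\notin J}C_i$ with $D=\bigcap_{i\in J}C_i\neq\emptyset$. Define $K$ as in (a), and take the finitely many cosets $E$ of $K$ that meet $X$. For $i\notin J$, the coset $C_i$ does not contain $E$, so by the choice of $K$ it is small in $E$. Now apply Lemma~\ref{lem:thick}(a).
\end{proof}

We call a family as in (b) a \emph{thick cover} of $X$. Its members satisfy $E_j=\overline{X\cap E_j}\subseteq X-X+X$.

\medskip\noindent{\bf Example.}
The template $(\Z;+,\Z\setminus3\Z)$ has an NP-hard CSP, since the constraints $x-y\notin3\Z$ express 3-colourability. All its pp-definable relations are finite unions of cosets. The set $\Z\setminus\{0\}$ is thick in $\Z$, so by Lemma~\ref{lem:thick}(c) it is not such a union. Thus over $\Z$, unlike in~\cite{BJO}, a hard template need not even pp-define $\neq$.

\medskip\noindent{\bf Cores.}
Let $\Gamma$ be a first-order expansion of an affine structure on $A$. Fix an $\aleph_1$-saturated elementary extension $\Gamma^*$. It is again a first-order expansion of an affine structure, on a group $A^*\ge A$. A \emph{core} of $\Gamma$ is a non-empty substructure $\Delta$ of $\Gamma^*$ with the following property.
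\begin{itemize}
\item[$(\ast)$] If a possibly empty tuple $b$ fails a pp-formula $\phi$ in $\Delta$, then $b$ satisfies in $\Delta$ a pp-formula $\theta$ such that $\theta\wedge\phi$ is unsatisfiable in $\Gamma$.
\end{itemize}
These are the positively existentially closed models of positive logic~\cite{BYP}; for their use in constraint satisfaction see~\cite{Cores,BHM}.

\begin{lemma}\label{lem:core}
$\Gamma$ has a core. Every core $\Delta$, with domain $B$, has the following properties.
\begin{enumerate}
\item[(a)] A tuple from $B$ satisfies the same pp-formulas in $\Delta$ and in $\Gamma^*$. In particular, $\CSP(\Delta)=\CSP(\Gamma)$, and $B$ is a coset in $A^*$.
\item[(b)] Every relation that is pp-definable with parameters in $\Delta$ is a Boolean combination of cosets of pp-subgroups of $\Delta$.
\end{enumerate}
\end{lemma}

In (b) and later we regard $B$ as an abelian group by choosing any of its elements as the origin. This does not affect $f$ or the cosets.

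\begin{proof}
List all pp-formulas $\phi_0,\phi_1,\dots$ with free variables among $v_0,v_1,\dots$, and let $\Phi_0$ be the empty conjunction. If $\Phi_n\wedge\phi_n$ is satisfiable in $\Gamma$, obtain $\Phi_{n+1}$ by adding the atoms of $\phi_n$ to $\Phi_n$, with the quantified variables renamed to unused $v_i$. Otherwise let $\Phi_{n+1}=\Phi_n$. By saturation, some sequence $b_0,b_1,\dots$ in $\Gamma^*$ satisfies all $\Phi_n$. The substructure on $\{b_0,b_1,\dots\}$ satisfies $(\ast)$: if $\phi_n$ fails in it, then $\phi_n$ was not added, and we obtain $\theta$ from $\Phi_n$ by quantifying the variables that are not free in $\phi_n$.

The first claim of (a) follows from $(\ast)$, because $\theta(b)$ also holds in $\Gamma^*$. Applied to $\exists w.\,f(x,y,z)=w$, it shows that $B$ is a coset. By (a), a relation as in (b) is the intersection of $B^k$ with a definable relation of $\Gamma^*$. Also by (a), a coset of a pp-subgroup of $\Gamma^*$ meets $B^k$ in the empty set or in a coset of a pp-subgroup of $\Delta$. So (b) follows from Lemma~\ref{lem:qe}.
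\end{proof}

\section{Tractability}\label{sect:tract}

\subsection{Isolated Horn Relations}

Let $\Delta$ be any structure on an abelian group that contains $f$. Let $P\subseteq D$ be cosets. We say that $P$ is \emph{isolated in} $D$ if every pp-subgroup $S\le\vec D$ with $S\lesssim\vec P$ is contained in $\vec P$. We use this in the following form: if $L\subseteq D$ is a coset of a pp-subgroup, then $L\subseteq P$ or $P$ is small in $L$.

The \emph{isolated Horn} relations of $\Delta$ are defined inductively. The empty relation is one, and so is
\begin{equation}\label{eq:horn}
R=\Bigl\{x\in D\Bigm|\bigwedge_{j=1}^m(x\in P_j\rightarrow x\in R_j)\Bigr\}
\end{equation}
whenever $m\ge0$, $D$ is a pp-coset, each $P_j$ is a pp-coset isolated in $D$, and each $R_j$ is isolated Horn. We call $D$ the \emph{head} and the $P_j$ the \emph{premises}. Unfolding the definition gives a conjunction of Horn clauses whose atoms are cosets.

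\medskip\noindent{\bf Example.}
The definable subgroups of $(\Q;+)^k$ are divisible, so over $\Q$ isolation is no restriction. In $(\Q/\Z;f,+,\neq)$ the set $\{0\}$ is not isolated in the whole group, as $3x=0$ has three solutions, and these solutions encode 3-colourability. Now take $(A;f,+,\neq)$ for $A=\Z/4\oplus(\Z/2)^{(\omega)}$, one of the groups covered by~\cite{BQG}. Again $\{0\}$ is not isolated. However, the only characteristic subgroups are $0$, $2A=\{0,e\}$, $\{x\mid2x=0\}$, and $A$. Hence $2A$ is isolated in $A$, and $x\neq0$ has the isolated Horn definition $x\in2A\rightarrow x=e$.

\medskip
We call $\Delta$ \emph{almost affine} if every non-empty relation that is pp-definable in $\Delta$ with parameters is an almost coset. The algorithm in Figure~\ref{fig:alg} is the resolution procedure of~\cite{CJJK,BJR,BJO}, with isolation and Neumann's lemma supplying the independence of negative constraints. It can also be read as a form of the affine consistency of~\cite{JT}.

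\begin{figure}[ht]
\small
\fbox{\begin{tabular}{l}
Solve$(\Phi)$\\
If some constraint of $\Phi$ is empty, reject.\\
Let $\mathcal U$ contain $D(x)$ for each constraint $R(x)$ of $\Phi$, where $D$ is the head of $R$.\\
Repeat:\\
\quad If $\mathcal U$ is unsatisfiable, reject.\\
\quad Look for a constraint $R(x)$ with a premise $P_j$ such that $\mathcal U$ implies $P_j(x)$.\\
\quad If there is none, accept.\\
\quad If $R_j$ is empty, reject.\\
\quad Replace $R(x)$ by $R_j(x)$, and add $D_j(x)$ to $\mathcal U$, where $D_j$ is the head of $R_j$.
\end{tabular}}
\caption{The algorithm for constraints given in the form~\eqref{eq:horn}.}
\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:alg}
Suppose that all relations of $\Delta$ are isolated Horn. Then the algorithm in Figure~\ref{fig:alg} decides $\CSP(\Delta)$, using $O(n^2)$ tests on $\mathcal U$ for an instance with $n$ constraints. Moreover, $\Delta$ is almost affine.
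\end{proposition}
\begin{proof}
Each constraint is replaced a bounded number of times, which gives the number of tests. At all times, $\mathcal U$ and the current constraints together have the same solutions as the input. So rejection is correct.

Suppose that the algorithm accepts. The solution set $L$ of $\mathcal U$ is a coset of a pp-subgroup. So is its projection $L_x$ to the variables of a current constraint $R(x)$, and $L_x$ lies in the head of $R$. No premise $P_j$ of $R$ contains $L_x$, so each is small in $L_x$. Hence the set of points of $L$ that satisfy $P_j(x)$ is empty or a coset that is small in $L$. Every point of $L$ outside these finitely many cosets is a solution. By Lemma~\ref{lem:thick}(a), the solution set is thick in $L$. Thus it is an almost coset, and in particular non-empty.

The argument is unchanged if $\mathcal U$ initially also contains equations that set variables to constants. Projections of almost cosets are almost cosets by Lemma~\ref{lem:thick}(d), so $\Delta$ is almost affine.
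\end{proof}

\subsection{Linear Problems}

A \emph{linear problem} over an affine structure $\Lambda$ is specified by a finite set $\mathcal D$ of definable cosets and a finite set $\mathcal Q$ of definable relations. The input is a conjunction of constraints over $\mathcal D$ and \emph{at most one} constraint over $\mathcal Q$, and the question is whether it is satisfiable. We now describe modules for which all linear problems are in P.

Let $\K$ be a field $\Q(t_1,\dots,t_r)$ with $r\ge0$, or $\mathbb F_p(t_1,\dots,t_r)$ with $r\ge1$. A subgroup of $\K^d$ is \emph{mixed} if it is the sum of a $\K$-subspace and a finitely generated subgroup. A module is \emph{mixed} if it has the form $A_0/A_1$ for mixed subgroups $A_1\le A_0\le\K^d$, with the named scalars induced by matrices over $\K$. A module is \emph{of mixed type} if it is a possibly infinite direct sum of copies of finitely many mixed modules over one field $\K$.

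\begin{proposition}\label{prop:linear}
Let $\Lambda$ be the affine module of a module of mixed type. Then every linear problem over $\Lambda$ is in P, and the CSP of every first-order expansion of $\Lambda$ is in NP.
\end{proposition}

We need a bound in the spirit of the theorem of Crittenden and Vanden Eynden on arithmetic progressions~\cite{CVE}. Its proof uses characters, a standard device for coverings by cosets (see, e.g.,~\cite{LS}).

\begin{lemma}\label{lem:short}
If the coset $v+\Z b_1+\dots+\Z b_t$ is not covered by the cosets $C_1,\dots,C_s$, then it has an uncovered point $v+\sum n_jb_j$ with $\sum|n_j|<2^s$.
\end{lemma}
\begin{proof}
Choose an uncovered point $w=v+g_1+\dots+g_l$ with all $g_i\in\{\pm b_1,\dots,\pm b_t\}$ and $l$ minimal. For each $i$ choose $c_i\in C_i$ and a complex character $\chi_i$ that is trivial on $\vec C_i$ and has $\chi_i(w)\neq\chi_i(c_i)$. The function $F(x)=\prod_i(\chi_i(x)-\chi_i(c_i))$ vanishes at all covered points but not at $w$. It is a linear combination of at most $2^s$ characters, so the matrix
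\[ \bigl(F(v+(g_1+\dots+g_i)+(g_{j+1}+\dots+g_l))\bigr)_{0\le i,j\le l} \]
has rank at most $2^s$. Its diagonal entries equal $F(w)$, and its entries with $i<j$ vanish by the minimality of $l$. Hence $l+1\le2^s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix finitely many definable cosets. Consider conjunctions of constraints $C(x)$ and of $s$ constraints $\neg C(x)$ over them. We show that satisfiability is in NP, and in P for each fixed $s$. Both claims then follow from Lemma~\ref{lem:qe}, by writing the relations in disjunctive normal form.

Each definable coset $C$ has the form $c+H+\Z d_1+\dots+\Z d_e$ for a pp-subgroup $H$ of $\Lambda$. Indeed, the members of a thick cover of $C$ lie in $C$, and we can take for $H$ the sum of their directions.

Suppose first that the module is mixed, and pull all constraints back to $A_0\subseteq\K^d$. The positive constraints become a linear system over $\K$ in which some unknowns range over $\K$ and the others over $\Z$. Eliminate the former by Gaussian elimination. The entries that arise are quotients of minors, and these have polynomial size because $r$ is fixed. Clearing denominators and comparing coefficients leaves linear equations or congruences over $\Z$, whose general solution can be computed in polynomial time~\cite{Schrijver}. So in polynomial time we either find that there is no solution, or write the solution set as
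\[ L=v+V+\Z b_1+\dots+\Z b_t \]
with a $\K$-subspace $V$. The same computation shows that each of our cosets $C$ pulls back to a coset of a mixed subgroup, say with subspace part $V_C$, and that membership in it can be tested in polynomial time.

Consider a constraint $\neg C(x)$. If the projection of $V$ to $x$ is not contained in $V_C$, then modulo $V_C$ it is a non-zero $\K$-space, and hence not a finitely generated group. In that case $C(x)$ defines in $L$ the empty set or a small coset, and by Neumann's lemma we may delete the constraint. The remaining constraints are invariant under $V$. By Lemma~\ref{lem:short}, if there is a solution, then there is one of the form $v+\sum n_jb_j$ with $\sum|n_j|<2^s$. The $n_j$ form a certificate of polynomial size, and for fixed $s$ there are only polynomially many candidates.

For direct sums we argue as in~\cite[Proposition 3.9]{BQG}. Write the module as $A'\oplus\bigoplus_\iota A_\iota$. Here $A'$ is a finite subsum, and thus mixed, that contains all entries of the tuples $c$ and $d_j$, and each isomorphism type among the $A_\iota$ occurs infinitely often. The pp-subgroups of $\Lambda$ decompose along this sum. So each $C$ is the direct sum of a coset over $A'$ and of subgroups over the $A_\iota$ that depend only on the type of $A_\iota$. Call a negative constraint \emph{removable} if, together with all positive constraints, it is satisfiable in one of the $A_\iota$. We can test this in polynomial time by the first part. Each removable constraint can be satisfied in a summand of its own, while the other negative constraints can be satisfied only in $A'$. So it remains to delete the removable constraints and solve the instance over $A'$.
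\end{proof}

\section{Almost Affine Cores}\label{sect:horn}

In this section and the next, $\Gamma$ is a first-order expansion of an affine structure $\Lambda$ on $A$, and $\Delta$ is a core of $\Gamma$ with domain $B$. In this section we assume that $\Delta$ is almost affine, and the terms pp-definable, pp-coset, and pp-subgroup refer to $\Delta$. For a non-empty pp-definable relation $R$, the set $\overline R=R-R+R$ is then a pp-coset.

\subsection{Definability of Premises}

The following lemma produces the premises of a Horn definition. It also turns the implication tests of the algorithm into satisfiability tests, which we will be able to carry out in $A$.

\begin{lemma}\label{lem:premises}
Let $R$ be non-empty and pp-definable, and let $D=\overline R$. There are pp-cosets $P_1,\dots,P_m\subseteq D$ and pp-definable relations $Q_1,\dots,Q_m$ such that
\begin{enumerate}
\item[(a)] the $P_j$ cover $D\setminus R$, and $R$ is thick in none of them;
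\item[(b)] each $P_j$ is isolated in $D$;
\item[(c)] a pp-coset $L\subseteq D$ is contained in $P_j$ if and only if $L\cap P_j\neq\emptyset$ and $L\cap Q_j=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a coset $E\subseteq D$ of a pp-subgroup \emph{bad} if $R$ is not thick in $E$. By Lemmas~\ref{lem:core}(b) and~\ref{lem:bool}, the set $D\setminus R$ has a thick cover consisting of bad cosets. Choose a cover $P_1,\dots,P_m$ of $D\setminus R$ by bad cosets with $m$ minimal.

\emph{Isolation.} A \emph{finite extension} of $P_j$ is a coset $E$ of a pp-subgroup such that $P_j\subseteq E\subseteq D$ and $P_j$ is large in $E$. Finite extensions of bad cosets are bad by Lemma~\ref{lem:thick}(b). Let $E$ be a finite extension of $P_j$. If some $P_i$ with $i\neq j$ were large in $E$, then $P_i+\vec E$ would be a finite extension of $P_i$ containing $P_j$, against the minimality of $m$. So all these $P_i$ are small in $E$, and by Lemma~\ref{lem:thick}(a), $R$ is thick in every coset of $\vec P_j$ in $E$ other than $P_j$.

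Suppose that $E$ consists of $n\ge3$ cosets of $\vec P_j$. The set $R\cap E$ is pp-definable with parameters, so it is an almost coset. The coset $\overline{R\cap E}\subseteq E$ contains $n-1>n/2$ of the $n$ cosets, and hence equals $E$. This contradicts the badness of $E$. Thus $n\le2$, and $P_j$ has a maximal finite extension. Replace $P_j$ by it, for $j=1,\dots,m$ in turn. We still have a cover by $m$ bad cosets. If $S\le\vec D$ is a pp-subgroup with $S\lesssim\vec P_j$, then $P_j+S$ is a finite extension of $P_j$, so $S\le\vec P_j$. This proves (a) and (b), apart from the pp-definability of the $P_j$ without parameters.

\emph{Definability.} By minimality, some $x\in D\setminus R$ lies in $P_j$ and in no other $P_i$. By $(\ast)$ there is a pp-definable set $X$ with $x\in X\subseteq D\setminus R$. It is an almost coset, so by Lemma~\ref{lem:thick}(c) the $P_i$ that are large in $\overline X$ cover $\overline X$. In view of $x$, the coset $P_j$ is one of them, and isolation gives $X\subseteq P_j$. Hence $P_j=X+\vec P_j$ is pp-definable.

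\emph{Tests.} Since $P_j$ is bad, there is a finite $F\subseteq\vec P_j$ such that no $x\in P_j$ has $x+F\subseteq R$. Therefore the set
\[ Q=\{x\mid x+F\subseteq R\}+\vec P_j \]
is disjoint from $P_j$. We claim that $Q$ meets every pp-coset $L\subseteq D$ that meets $P_j$ without being contained in it. Let $I=\{i\mid\vec P_j\le\vec P_i\}$. For $i\in I\setminus\{j\}$ the coset $P_i$ is disjoint from $P_j$, since otherwise it would contain $P_j$. So no $P_i$ with $i\in I$ contains $L$. By isolation and Neumann's lemma, some $x\in L$ lies outside all of them. Then no $P_i$ at all contains $x+\vec P_j$, so all $P_i$ are small in this coset, and $R$ is thick in it. Thus $x\in Q$, as claimed.

The set $Q$ is defined by a pp-formula $\psi(x,c)$ with parameters $c$. The pp-formula $\exists x\,(x\in P_j\wedge\psi(x,y))$ fails at $y=c$; let $\theta(y)$ be as in $(\ast)$. Then $\exists y\,(\theta(y)\wedge\psi(x,y))$ defines a set $Q_j\supseteq Q$ that is still disjoint from $P_j$. This proves (c).
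\end{proof}

\begin{proposition}\label{prop:horn}
Every pp-definable relation of $\Delta$ has an isolated Horn definition in which each premise comes with a relation $Q_j$ as in Lemma~\ref{lem:premises}(c).
\end{proposition}
\begin{proof}
Write the relation $R_0\subseteq B^k$ as a Boolean combination of cosets $C_1,\dots,C_r$. For a coset $P$, let $\nu(P)$ be the number of $i$ with $\vec P\not\lesssim\vec C_i$. We prove the statement for $R=R_0\cap P$, for all pp-cosets $P$, by induction on $\nu(P)$. The case $P=B^k$ is the one we want.

Assume $R\neq\emptyset$, and take $D\subseteq P$ and $P_1,\dots,P_m$ from Lemma~\ref{lem:premises}. Then~\eqref{eq:horn} holds with $R_j=R_0\cap P_j$. By Lemma~\ref{lem:bool}(a), the set $D\setminus R=D\setminus R_0$ is covered by the $C_i$ with $\vec D\not\lesssim\vec C_i$. Since $R$ is not thick in $P_j$, Lemma~\ref{lem:thick}(a) shows that one of these $C_i$ is large in $P_j$. Hence $\nu(P_j)<\nu(D)\le\nu(P)$, and the induction hypothesis applies to $R_j$.
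\end{proof}

\subsection{Definability in the Original Group}

The core lies in $A^*$, and we have no means of computing in it. We therefore move the tests back to $A$.

\begin{lemma}\label{lem:return}
To each pp-coset $D$ of $\Delta$ one can assign a coset $\hat D$ definable in $\Lambda$, and to each pp-definable relation $Q$ of $\Delta$ a relation $\tilde Q$ definable in $\Lambda$, with the following property. A conjunction of constraints $D(x)$ and $Q(x)$ is satisfiable in $B$ if and only if the corresponding conjunction of constraints $\hat D(x)$ and $\tilde Q(x)$ is satisfiable in $A$.
\end{lemma}
\begin{proof}
Fix a pp-definition of $Q$, and let $\tilde Q$ be the relation that it defines in $\Gamma$. Define $\tilde D$ in the same way; it need not be a coset. For a definable relation $X$ of $\Gamma$, let $X^*$ be the relation defined by the same formula in $\Gamma^*$. Take a thick cover $E_1,\dots,E_m$ of $\tilde D$ by definable cosets, and put
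\[ J=\{j\mid E_j^*\cap D\neq\emptyset\},\qquad H=\sum_{j\in J}\vec E_j,\qquad \hat D=\bigcup_{j\in J}(E_j+H). \]
Since $D\subseteq\tilde D^*$, the cosets $E_j^*$ with $j\in J$ cover $D$. Each of them meets $D$, so $\hat D^*=D+H^*$. This is a coset, and hence so is $\hat D$.

A solution in $B$ satisfies the constraints $\hat D^*(x)$ and $\tilde Q^*(x)$, so by elementarity there is a solution in $A$. Conversely, take a solution in $A$. As $E_j\subseteq\tilde D-\tilde D+\tilde D$, every tuple in $\hat D$ is an integer combination, with coefficient sum $1$, of tuples in $\tilde D$. Fix such a combination for each constraint $\hat D(x)$. The existence of the solution together with these representations is expressed by a pp-sentence that is true in $\Gamma$, and hence in $\Delta$. In $\Delta$ the coset $D$ is closed under such combinations, so we obtain a solution in $B$.
\end{proof}

\section{Cores That Are Not Almost Affine}\label{sect:hard}

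\subsection{Definability of a One-in-Three Relation}

Let $U\subseteq B^k$ be finite with $0\in U$, and let $\mathcal Z$ be a finite family of subsets of $B^k$. A \emph{splitting} for $U$ and $\mathcal Z$ is a finite sequence of maps $\alpha_1,\dots,\alpha_n\colon U\to B^k$ such that
\begin{itemize}
\item $\alpha_i(0)=0$ for all $i$, and $\alpha_1(x)+\dots+\alpha_n(x)=x$ for all $x\in U$;
\item $\alpha_1(x_1)+\dots+\alpha_n(x_n)\in Z$ for all $Z\in\mathcal Z$ and $x_1,\dots,x_n\in U\cap Z$.
\end{itemize}
The identity map alone is a splitting, and splittings are closed under reordering and under inserting zero maps. They imitate the decomposition of a polymorphism of a group into endomorphisms, which is also used in~\cite{BQG}. Deriving hardness from a bound on the number of essential coordinates is a familiar idea in promise constraint satisfaction~\cite{AGH,BBKO}.

\begin{lemma}\label{lem:bounded}
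Suppose that $\Delta$ is not almost affine. Then there are $k$, $U$, and $\mathcal Z$ as above, with all members of $\mathcal Z$ pp-definable with parameters, a subgroup $N\le B^k$, an element $a\in U\setminus N$, and a number $\rho$, such that every splitting has fewer than $\rho$ indices $i$ with $\alpha_i(a)\notin N$.
\end{lemma}
\begin{proof}
Let $X\subseteq B^k$ be non-empty, pp-definable with parameters, and not an almost coset. By Lemma~\ref{lem:core}(b) it has a thick cover $E_1,\dots,E_m$. We may assume that $\vec E_1$ is maximal among the $\vec E_j$ with respect to $\lesssim$. Call $E_j$ \emph{major} if $\vec E_j\sim\vec E_1$, and \emph{minor} otherwise. Let $Y$ be the union of the major cosets and $K$ the intersection of their directions. Then $Y$ is a finite union of cosets of $K$, and $X$ is thick in each of these by Lemma~\ref{lem:thick}(b). For minor $E_j$ we have $K\not\lesssim\vec E_j$.

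By Neumann's lemma there are $g_0=0,g_1,\dots,g_m\in K$ whose pairwise differences lie in the direction of no minor coset. The set
\[ Z=\{x\mid x+g_t\in X\text{ for }t=0,\dots,m\} \]
is pp-definable with parameters, and it is thick in each coset of $K$ in $Y$. If $x\in Z$, then each minor coset contains at most one $x+g_t$. So some $x+g_t$ lies in $Y$, and then $x\in Y$. Thus $Z\subseteq X\cap Y$. After translating $X$ we may assume that $0\in Z$.

\smallskip
\emph{Case 1: $Y$ is not a coset.} Choose a finite $U\subseteq Z$ with $0\in U$ and $U+K=Y$. Let $\mathcal Z=\{Z\}$ and $N=\{g\mid g+Y=Y\}$. Then $K\le N\subsetneq Y$, so there is $a\in U\setminus N$. Let $\rho$ be the number of cosets of $K$ in $Y$. For a splitting put
\[ Y_i=K+\alpha_1(U)+\dots+\alpha_i(U). \]
These are unions of cosets of $K$, and $U+K\subseteq Y_n\subseteq Z+K$. Hence $K=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_n=Y$, and fewer than $\rho$ of the inclusions are strict. If $Y_i=Y_{i-1}$, then $\alpha_i(a)+Y_i\subseteq Y_i$. Adding $\alpha_{i+1}(U)+\dots+\alpha_n(U)$ gives $\alpha_i(a)+Y\subseteq Y$. Both sides consist of $\rho$ cosets of $K$, so $\alpha_i(a)\in N$.

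\smallskip
\emph{Case 2: $Y$ is a coset.} Then $N=Y$ is a subgroup. Applying Lemma~\ref{lem:bool}(a) to each coset of $K$ in $N$, we see that $N\setminus X$ is covered by finitely many cosets that are small in $N$. So $X$ is thick in $N$, and hence so is $Z$. It follows that $N=Z-Z+Z$ is pp-definable with parameters. Since $X$ is not an almost coset, there is $a\in X\setminus N$.

By Ramsey's theorem, choose $\rho$ such that every colouring of the pairs from $\{0,\dots,\rho\}$ with $m$ colours has a monochromatic triangle. Let $\ell$ exceed the number of such colourings. As $X$ is thick in $K$, Lemma~\ref{lem:thick}(a) lets us successively choose $h_1,\dots,h_\ell\in X\cap K$ whose pairwise differences lie in the direction of no minor coset. Put $U=\{0,a,h_1,\dots,h_\ell\}\subseteq X$ and $\mathcal Z=\{X,N\}$.

Suppose that a splitting has $\alpha_i(a)\notin N$ for $i=1,\dots,\rho$. The condition for $N$ gives $\alpha_s(h_t)\in N$ for all $s$ and $t$. For $0\le i<j\le\rho$ and $t\le\ell$, the condition for $X$ then gives
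\[ w(i,j,t):=\alpha_j(a)+\sum_{s\le i\text{ or }s>j}\alpha_s(h_t)\ \in\ X\setminus N. \]
So $w(i,j,t)$ lies in a minor coset $E_{c_t(i,j)}$. There are $t\neq t'$ for which the colourings $c_t$ and $c_{t'}$ coincide. Let $i<j<l$ be a monochromatic triangle for this colouring, of colour $c$. Write $d_s=\alpha_s(h_t)-\alpha_s(h_{t'})$ and $d=\sum_sd_s=h_t-h_{t'}$. Subtracting $w(\cdot,\cdot,t')$ from $w(\cdot,\cdot,t)$ on the three sides of the triangle shows that $\vec E_c$ contains
\[ d-\sum_{i<s\le j}d_s,\qquad d-\sum_{j<s\le l}d_s,\qquad d-\sum_{i<s\le l}d_s. \]
The first plus the second minus the third is $d$. So $h_t-h_{t'}\in\vec E_c$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gadget}
Suppose that $\Delta$ is not almost affine. Then there are $u,v\in B^k$, a subgroup $N\le B^k$ with $v-u\notin N$, and a relation $T\subseteq(B^k)^3$, pp-definable with parameters, such that
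\begin{enumerate}
\item[(a)] $T$ contains $(v,u,u)$, $(u,v,u)$, and $(u,u,v)$;
\item[(b)] every $(x_1,x_2,x_3)\in T$ satisfies $x_1+x_2+x_3=2u+v$, and has two entries in $u+N$ and one in $v+N$.
\end{enumerate}
\end{lemma}
\begin{proof}
With the data of Lemma~\ref{lem:bounded}, choose a splitting $\gamma_1,\dots,\gamma_n$ in which the number of $i$ with $\gamma_i(a)\notin N$ is as large as possible. Since $\sum_i\gamma_i(a)=a\notin N$, we may assume that $\gamma_1(a)\notin N$. Let $u=0$, $v=\gamma_1(a)$, and
\[ T=\{(\alpha_1(a),\alpha_2(a),\alpha_3(a))\mid \alpha_1,\alpha_2,\alpha_3,\gamma_2,\dots,\gamma_n\text{ is a splitting}\}. \]
As $U$ and $\mathcal Z$ are finite, this is a pp-definition with parameters. Taking $\gamma_1$ for one $\alpha_i$ and zero for the others gives (a). In (b), the sum of the entries is $v\notin N$, so at least one entry lies outside $N$. By maximality at most one does.
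\end{proof}

\subsection{Elimination of Parameters}

The parameters of $T$ lie in $A^*$. In $\Gamma$ we can impose only finitely many of their pp-properties, and compactness shows that finitely many suffice for any \emph{first-order} consequence. The existence of a homomorphism to $\OIT$ is not a first-order statement, so we first find a first-order statement that implies it.

\begin{proposition}\label{prop:hard}
If $\Delta$ is not almost affine, then $\Gamma$ pp-constructs $\OIT$.
\end{proposition}
\begin{proof}
Take $T,N,u,v$ from Lemma~\ref{lem:gadget}, and let the pp-formula $\tau(x_1,x_2,x_3;c)$ define $T$ in $\Delta$. We include $u$ and $v$ in the parameter tuple $c$, and the equation $x_1+x_2+x_3=2u+v$ among the conjuncts of $\tau$. For another parameter tuple $d$, in $\Gamma$ or in $\Gamma^*$, write $u_d,v_d$ for the corresponding subtuples. Let $T_d$ be the relation defined there by $\tau(x_1,x_2,x_3;d)$, and let $Y_d$ be the set of entries of its triples.

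A \emph{certificate} for $d$ is a pair of binary relations $\approx$ and $\perp$ on $Y_d$ such that
\begin{enumerate}
\item[(i)] $u_d\in Y_d$, and $\approx$ is an equivalence relation;
\item[(ii)] $\perp$ is symmetric, irreflexive, and invariant under $\approx$, and relates each class to at most one class;
\item[(iii)] every triple in $T_d$ has one entry $\approx u_d$ such that the other two entries are related by $\perp$.
\end{enumerate}
A certificate yields a homomorphism from $(Y_d;T_d)$ to $\OIT$. Indeed, $\perp$ is a matching on the classes, so we can colour the classes with $0$ and $1$ such that matched classes differ and the class of $u_d$ gets $0$.

\smallskip
\emph{Claim. If a tuple $d$ in $\Gamma^*$ satisfies all pp-formulas that $c$ satisfies, then $d$ has a definable certificate.}

By $(\ast)$, every pp-formula that holds of $d$ in $\Gamma^*$ also holds of $c$ in $\Delta$. Let $q\neq1$ be the order of $v-u$ modulo $N$, with $q=0$ for infinite order. Consider finitely many triples of $T_d$, and finitely many true integer equations $\sum n_i(y_i-u_d)=0$ between their entries. The existence of such a configuration is a pp-property of $d$, so the configuration has an image over $c$ in $\Delta$. Give an entry $y$ the colour $\chi(y)=0$ or $1$ according to whether its image lies in $u+N$ or in $v+N$. Then each of the triples has exactly one entry of colour $1$, and each of the equations gives $\sum n_i\chi(y_i)=0$ in $\Z/q\Z$. By compactness of $\{0,1\}^{Y_d}$, a single colouring $\chi$ does this for all triples and all equations.

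For the rest of the claim we move the origin of $(A^*)^k$ to $u_d$. This preserves cosets and definability. Now $\chi$ induces a homomorphism $\xi$ from the group generated by $Y_d$ to $\Z/q\Z$, and the entries of each triple in $T_d$ sum to $v_d$. Since $(v_d,u_d,u_d)\in T_d$, we have $u_d\in Y_d$ and $\xi(v_d)=1$.

Take a thick cover $E_1,\dots,E_m$ of $T_d$ by definable cosets. As $E_j\subseteq T_d-T_d+T_d$, we can apply $\xi$ to $E_j$ entrywise. By Lemma~\ref{lem:thick}(d), the set of the three unit vectors is thick in the coset $\xi(E_j)\subseteq(\Z/q\Z)^3$. By Lemma~\ref{lem:thick}(c), applied to singletons, $\xi(E_j)$ consists of unit vectors. It cannot contain all three, since it would then contain $(1,-1,1)$. Hence $\xi(\vec E_j)$ has at most two elements, and $\xi$ vanishes on one of the three projections of $E_j$ to $(A^*)^k$. Call this projection $W_j$.

Let $H$ be the sum of all three projections of all $\vec E_j$. It is a definable group, $\xi(2H)=0$, and $Y_d$ lies in finitely many cosets of $H$. Let $W$ be the group generated by $2H$ and $W_1,\dots,W_m$, so that $\xi(W)=0$. The group $W$ need not be definable, but it is finitely generated over the definable group
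\[ H_0=2H+\vec W_1+\dots+\vec W_m\le W\cap H. \]
So $(W\cap H)/H_0$ is a finitely generated abelian group annihilated by $2$, and hence finite. Therefore $W\cap H$ is definable, and so is the intersection of $W$ with any finite union of cosets of $H$. It follows that the relations
\[ x\approx y\iff x-y\in W,\qquad x\perp y\iff x+y-v_d\in W \]
on $Y_d$ are definable. The relation $\perp$ is irreflexive because $\xi(2x-v_d)=\pm1\neq0$ for $x\in Y_d$. The rest of (i) and (ii) holds because $W$ is a group. For (iii), a triple in $T_d\cap E_j$ has an entry $z\in W_j\subseteq W$, and the other two entries satisfy $x+y-v_d=-z$. This proves the claim.

\smallskip
For each pair of first-order formulas there is a formula $\sigma(y)$ which says that, for some choice of further parameters, the pair defines a certificate for $y$. By the claim, no tuple in $\Gamma^*$ satisfies all pp-formulas true of $c$ together with all the formulas $\neg\sigma$. By saturation, a single pp-formula $\theta(y)$ true of $c$ implies a finite disjunction of the $\sigma$. This implication also holds in $\Gamma$. Hence every tuple $d$ in $\Gamma$ that satisfies $\theta$ has a certificate.

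Let $\Theta$ be the pp-power of $\Gamma$ whose elements are the pairs $(x,d)\in A^k\times A^{|c|}$ and whose only relation is
\[ \{((x_1,d),(x_2,d),(x_3,d))\mid\theta(d)\wedge\tau(x_1,x_2,x_3;d)\}. \]
Treating each $d$ separately, we get a homomorphism from $\Theta$ to $\OIT$. Conversely, a pp-sentence states that some $d$ satisfies $\theta$ and that $T_d$ contains the three permutations of $(v_d,u_d,u_d)$. This sentence holds in $\Delta$, hence in $\Gamma$, and gives a homomorphism from $\OIT$ to $\Theta$.
\end{proof}

\subsection{Classification Result}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be an affine structure on an arbitrary abelian group. Let $\Gamma$ be an expansion of $\Lambda$ by finitely many relations that are first-order definable with parameters, and let $\Delta$ be a core of $\Gamma$. Then either
\begin{itemize}
\item $\Delta$ is almost affine, and all relations of $\Delta$ are isolated Horn, or
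\item $\Delta$ is not almost affine, some relation of $\Delta$ is not isolated Horn, and $\Gamma$ pp-constructs $\OIT$.
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:alg} and~\ref{prop:horn}, $\Delta$ is almost affine if and only if all its relations are isolated Horn. The remaining assertion is Proposition~\ref{prop:hard}.
\end{proof}

\begin{corollary}\label{cor:relative}
In the first case of Theorem~\ref{thm:main}, $\CSP(\Gamma)$ is polynomial-time Turing equivalent to a linear problem over $\Lambda$. In the second case it is NP-hard.
\end{corollary}
\begin{proof}
Hardness follows from the pp-construction. In the first case, fix definitions of the relations of $\Delta$ and of equality as in Proposition~\ref{prop:horn}. Let $\mathcal D$ consist of the cosets $\hat D$ for all heads and premises $D$, and let $\mathcal Q$ consist of the relations $\tilde Q_j$.

Run the algorithm of Figure~\ref{fig:alg} for $\CSP(\Delta)=\CSP(\Gamma)$. When it asks whether $\mathcal U$ implies $P_j(x)$, the system $\mathcal U$ is satisfiable and contains the head that belongs to $P_j$. By Lemma~\ref{lem:premises}(c), the implication holds if and only if $\mathcal U\wedge P_j(x)$ is satisfiable and $\mathcal U\wedge Q_j(x)$ is not. So by Lemma~\ref{lem:return} all tests reduce to the linear problem for $\mathcal D$ and $\mathcal Q$. Conversely, by the same lemma, substituting pp-definitions turns each instance of this linear problem into an equivalent instance of $\CSP(\Delta)$.
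\end{proof}

\begin{corollary}\label{cor:concrete}
Let $\Gamma$ be a first-order expansion of the affine module of a module $A$ of mixed type. Then $\CSP(\Gamma)$ is in P if all relations of a core of $\Gamma$ are isolated Horn, and NP-complete otherwise. This applies when $A$ is
\begin{enumerate}
\item a module with finitely many named scalars whose additive group is finitely generated;
\item a vector space of any dimension over any field, with finitely many named scalars;
\item an abelian group that is a direct sum of copies of $\Z$, $\Q$, $\Q/\Z$, and finitely many finite cyclic groups. Examples are the free abelian groups, the abelian groups of bounded exponent, the tori $(\mathbb R/\Z)^n$, and the groups $\Q^\times$, $\mathbb R^\times$, and $\mathbb C^\times$.
\end{enumerate}
\end{corollary}
\begin{proof}
The dichotomy follows from Corollary~\ref{cor:relative} and Proposition~\ref{prop:linear}. In (1) we have $A=\Z^d/A_1$, and the scalars lift to integer matrices. In (2), $A$ is a direct sum of copies of the field generated by the named scalars. That field is either finite, and then mixed as in (1), or a finite extension of one of the fields $\K$, and then mixed over $\K$. The summands in (3) are mixed over $\Q$.
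\end{proof}

\section{Concluding Remarks}\label{sect:conc}

Over any abelian group or module, the CSP of a first-order expansion is NP-hard or no more difficult than a linear problem. For arbitrary groups one cannot replace the latter alternative by membership in P.

\begin{proposition}\label{prop:baire}
If $\mathrm P\neq\mathrm{NP}$, then there is a group $\Z\le A\le\Q$ such that $\CSP(A;+,\{1\})$ is neither in P nor NP-hard.
\end{proposition}
\begin{proof}
For a set $S$ of primes, let $\Pi_S$ be this problem for $A=\Z[1/p\mid p\in S]$. The Smith normal form shows that an instance is either unsatisfiable for all $S$, or satisfiable exactly when $S$ contains all prime factors of an integer that is computable in polynomial time. So each answer depends on finitely many primes, and $\Pi_S$ is in P for finite $S$.

Give the sets $S$ the product topology. For a polynomial-time oracle machine, the set of $S$ for which it fails to decide SAT with oracle $\Pi_S$ is open. It contains all finite sets, so it is dense. The equations $px=1$ show that the $\Pi_S$ are pairwise distinct, so each algorithm decides at most one of them. By the Baire category theorem, some $\Pi_S$ is neither decidable nor NP-hard.
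\end{proof}

Several questions remain. Our templates contain the affine operations for all scalars that occur in the definitions of their relations. This is what makes the premises in Lemma~\ref{lem:premises} pp-definable, and we do not know what replaces the Horn form when only $x-y+z$ is present. It would also be interesting to extend the classification to virtually abelian groups, whose definable sets are again Boolean combinations of cosets (see~\cite{HP}). Finally, our proof does not give a procedure that decides which case of Theorem~\ref{thm:main} holds. Is there one for finitely generated abelian groups, with the relations given by formulas?

\end{document}
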